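# Ridges and the Rate of a Variable Metric Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what determines the linear rate of the BFGS method, with the usual bisection line search, for the maximum of two smooth functions. Suppose that the minimizer is unique and lies on the ridge where the functions meet, with positive multipliers. Suppose also that the Armijo parameter is small and that, along the ridge, both Hessians are close to the initial Hessian approximation. We prove that, for a proportion of nearby starting points tending to one, the method makes exactly the same line-search decisions as on a tilted absolute value function of one variable. It then crosses the ridge at every step and inherits the one-variable rate. With equal multipliers and zero Armijo parameter, the Hessians may be in error by ten percent, and the rate is exactly 1/2 per function evaluation, in any dimension. For the example $u^2+\max\{v,-av\}$, the same behavior occurs for every initial matrix, from most points close to a segment of the ridge. Finally, for zero Armijo parameter, we show that these rates depend on the arithmetic of $a$ and not merely on its size.

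**Keywords** BFGS · Nonsmooth · Line search · Linear convergence · Expanding map · Shadowing

**Mathematics Subject Classification** 90C53 · 65K05 · 37E05

## 1 Introduction

The Broyden–Fletcher–Goldfarb–Shanno (BFGS) method, with a weak Wolfe line search, usually appears to converge linearly on nonsmooth functions. Lewis and Overton [1] documented this behavior. For the absolute value function, with zero Armijo parameter, they proved that the rate is 1/2 per function evaluation, and they studied tilted versions numerically. Much less is known about the rate when smooth and nonsmooth variables interact.

Lewis and Zhang [2] examined this interaction for the function

$$f(u,v)=u^2+\max\{v,-av\}. \tag{1}$$

They found that an infinite run with an exact line search oscillates between two parabolas. With an inexact line search, they observed that the iterates eventually cross the axis $v=0$ at every step. They used the parabolic orbit to derive a heuristic fit to the observed rate [2, Eq. (7)], which satisfies

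$$r_{\rm fit}(1)=\tfrac12,\qquad -\log_2 r_{\rm fit}(a)\sim\frac{\log_2 3}{2\log_2 a}\quad (a\to\infty). \tag{2}$$

On the parabolas, the two terms in (1) have comparable size. This raises a prior question.

> When the line search is inexact, need the smooth variables have any influence on the rate at all?

We identify a regime in which they have none. Consider the maximum of two $C^3$ functions on $\mathbb R^n$, not necessarily convex, whose unique minimizer lies on the ridge, with positive multipliers. Assume that the Armijo parameter is small, and that both Hessians nearly agree with the initial Hessian approximation along the ridge. Theorem 4.1 shows that, from a proportion of nearby points tending to one, the entire sequence of trial steps is that of a one-variable run. These runs cross the ridge at every step and follow no parabola, and their rates lie in a finite set determined by the multipliers and the Armijo parameter.

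For the function (1), we remove the assumption on the initial matrix by starting near a segment of the ridge. With zero Armijo parameter, the resulting rates agree with (2) at $a=1$ but not for large $a$. Indeed, changing $a$ from $2^m$ by about $2^{-m}$ can multiply the work per digit by a factor of order $2^m$.

Convergence results under various hypotheses appear in [3–5]. The strongest we know are due to Xie [6]. They cover all infinite Wolfe runs on convex smooth-plus-homogeneous functions such as (1), and runs near nondegenerate minimizers of convex maxima in the plane. Those theorems do not identify a rate, whereas ours does, and also allows gently curved ridges in any dimension. The closest technique is that of Chen [7], who constructs functions on $\mathbb R^4$ with exactly known, arbitrarily slow rates. There a quadratic variable is appended to an attracting periodic orbit, and its entry in the BFGS matrix freezes. The same freezing occurs here, but the underlying dynamics is expanding, so a small perturbation soon changes the line-search decisions. We therefore combine shadowing with a summability argument in the spirit of Broyden, Dennis and Moré [8].

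Our results concern sets of density one at specified points. We do not prove that almost every run behaves in this way, and we do not treat strongly curved ridges.

The paper proceeds as follows. Section 2 fixes the algorithm, and Sect. 3 collects facts about the one-variable model. Section 4 proves the reduction to that model. Section 5 returns to the function (1).

## 2 The Method and Its Line Search

Fix $0\le c_1<c_2<1$, a point $x_0$ and a positive definite matrix $H_0$. At iteration $k$, put $g_k=\nabla f(x_k)$ and $p_k=-H_kg_k$. A trial step $t$ is tested against the Armijo and weak Wolfe conditions

$$f(x_k+tp_k)\le f(x_k)+c_1t\,g_k^Tp_k,\qquad \nabla f(x_k+tp_k)^Tp_k\ge c_2\,g_k^Tp_k.$$

We call $t$ *long* if the first condition fails, and *short* if the first holds but the second fails. The method breaks down if a required gradient does not exist.

**Algorithm (Inexact line search [1,2])** Try $t=1$, and double $t$ while the trials are short. Once a long trial has occurred, try the midpoint of the smallest long trial and the largest short trial (or zero, if there is none). Return the first trial $\alpha_k$ that is neither long nor short.

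With $s_k=\alpha_kp_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$, the update is

$$H_{k+1}=V_kH_kV_k^T+\alpha_k\frac{p_kp_k^T}{p_k^Ty_k},\qquad V_k=I-\frac{p_ky_k^T}{p_k^Ty_k}. \tag{3}$$

It satisfies the secant condition $H_{k+1}y_k=s_k$. The method is invariant under affine changes of variables, with $H_0$ transformed accordingly.

Let $q_k$ count the trials in the first $k$ line searches. A run *has rate* $r$ if

$$(f(x_k)-\min f)^{1/q_k}\to r.$$

We write $|\cdot|$ for Euclidean and operator norms, $K$ for constants that may change from line to line, and $\asymp$ for equality up to positive constant factors. A point is a *density point* of a measurable set if the set fills a proportion of the balls around that point tending to one as the radius tends to zero.

## 3 BFGS in One Variable

Fix $\theta_+,\theta_->0$ with $\theta_++\theta_-=1$. Our *model* is the function

$$\phi(v)=\max\{\theta_+v,-\theta_-v\}.$$

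Its *tilt* $a\ge1$ is the ratio of the larger of $\theta_\pm$ to the smaller. Put $N=1+a$ and $\mu=a/N$. The absolute slope is $\mu$ on the *steep* side of zero, and $1/N$ on the *gentle* side. When $a=1$, both names apply to both sides.

Consider a run $(\hat v_k)$ on the model with initial matrix $h_0>0$. Write $\sigma_k=\operatorname{sign}\hat v_k$, $\ell_k=|\hat v_{k+1}-\hat v_k|$ and $\ell_{-1}=h_0$. Every step crosses zero, so the secant condition shows that the $k$th matrix is $\ell_{k-1}$. At iteration $k$, put

$$\theta=\theta_{\sigma_k},\qquad \beta=(1-c_1)\theta,\qquad z=\frac{|\hat v_k|}{\theta\ell_{k-1}}.$$

A trial $t$ is short if $t<z$, and long if $(1-\beta)t>z$. Hence

$$\ell_k=\alpha_k\theta\ell_{k-1},\qquad \hat v_{k+1}=\hat v_k-\sigma_k\ell_k,\qquad (1-\beta)\ell_k\le|\hat v_k|<\ell_k. \tag{4}$$

The returned step $\alpha$ determines all the trials and their outcomes. The values of $z$ returning a given step therefore form an interval, whose interior we call a *branch*. We use three elementary properties.

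**(B1)** The acceptable steps fill $(z,z/(1-\beta)]$, so boundedly many bisections suffice once the bracket has the form $[t,2t]$. The search thus uses at most $K+|\log_2z|$ trials, and each interval $[z,2z]$ meets at most $K$ branches. All trials lie between $\min\{1,\alpha/2\}$ and $\max\{1,2\alpha\}$.

**(B2)** If $t$ is tried on a branch, then neither $t$ nor $(1-\beta)t$ belongs to that branch. Every endpoint of a branch is either a *kink endpoint* $z=t$, with $t$ returned just to its left, or an *Armijo endpoint* $z=(1-\beta)t$, with $t$ returned just to its right.

**(B3)** Let $i\ge2$ be an integer such that $i-1$ would be short and $i+1$ long. Then the search tries $i$, because its trials are integers until the bracket has length one. If $i$ is long, it later tries $i-\frac12$.

We ignore the countably many starting points whose runs meet an endpoint.

### 3.1 An Expanding Map

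For $k\ge1$, the state $\xi_k=|\hat v_k|/\ell_{k-1}=\theta z$ lies in $(0,(1-c_1)(1-\theta))$. Taking one such interval for each side, we obtain a map

$$S:\xi_k\mapsto\xi_{k+1}=1-z/\alpha_k.$$

It is affine on each branch, with absolute slope $1/(\alpha_k\theta)=\ell_{k-1}/\ell_k$. We have $\alpha\theta\le\xi/(1-\beta)<1$, and by (B1) the numbers $\alpha\theta$ are summable over the branches. Their supremum $\lambda$ is therefore less than one, and $\ell_{k+1}\le\lambda\ell_k$ for $k\ge0$.

We use the following case of a theorem of Rychlik [9].

> Suppose that an interval map is affine on each of countably many disjoint open intervals with countable complement. Suppose that its absolute slopes have infimum greater than one and summable reciprocals. Then it has finitely many ergodic absolutely continuous invariant probability measures. Their densities have bounded variation, and almost every orbit enters the set where one of them is positive.

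Throughout, $\nu$ denotes one of these measures for $S$. Their densities are bounded. By Birkhoff's theorem, for almost every state there is a $\nu$ such that the orbit averages of finitely many given Lebesgue integrable functions converge to their $\nu$-means.

Let $\chi_\nu>0$ be the mean of $-\log(\alpha\theta)$, and $q_\nu$ the mean number of trials. Both are finite by (B1). Thus almost every model run has a rate in the finite set

$$\mathcal R(a,c_1)=\{\exp(-\chi_\nu/q_\nu)\}_\nu\subset(0,1).$$

Unit steps will be responsible for suppressing the smooth variables, so we need to know that they recur. The longest-interval argument below is standard for expanding maps; compare [10].

**Proposition 3.1** *For each $a\ge1$ there is $\bar c(a)\in(0,\frac13]$, with $\bar c(1)=\frac13$, such that, if $0\le c_1<\bar c(a)$, then every $\nu$ gives positive mass to the steep states at which the unit step is accepted.*

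*Proof* Let $\beta_g$ and $\beta_s$ be the values of $\beta$ on the gentle and steep sides. Steep states satisfy $z<\beta_g/\mu\le1$, and the unit step is accepted on $(1-\beta_s,\beta_g/\mu)$. This interval is $(1/N,1/a)$ when $c_1=0$. It is nonempty for small $c_1$, and for all $c_1<\frac13$ when $a=1$.

Let $U$ be the set of states near which the density of $\nu$ is essentially bounded away from zero. It is open and nonempty, and $S$ maps its intersection with each branch into $U$. Suppose that the assertion fails, so that $U$ misses the interval above. Points just to the right of a gentle Armijo endpoint map into that interval, so $U$ contains no such endpoint. Note also that, if $U$ contains a kink endpoint, then it contains all sufficiently small states on the opposite side.

If $a=1$, these small states include Armijo endpoints $(1-\beta)2^{-j}$. So $U$ contains no endpoint at all, and $S$ maps a longest component of $U$ onto a longer interval in $U$. This is a contradiction.

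Now let $a>1$, and take $c_1$ so small that $\beta_s>\frac12$. The remaining steep branches then return the steps $2^{-j}$, $j\ge1$. Each maps onto the gentle interval

$$Z=\{z:\ N(2\beta_s-1)<z<N\beta_s\}.$$

Let $i=\lceil N\rceil-1\ge2$. The point $(1-\beta_g)i$ exceeds $i-1$, so it is an Armijo endpoint by (B3). When $c_1=0$, it lies in $[N-2+1/N,\,N-1)\subset Z$, and so it lies in $Z$ for all small $c_1$. Hence $U$ contains no whole steep branch, and consequently no gentle kink endpoint.

A longest component $J$ of the gentle part of $U$ therefore lies in one branch, and $S(J)$ meets at most two steep branches. On these the slope is at least $2/\mu>2$. Thus $S^2$ maps a subinterval of $J$, of at least half its length, onto a gentle interval in $U$ longer than $J$. This is again a contradiction. □

From now on we assume $0\le c_1<\bar c(a)$. For $0<\eta<1$, define

$$\rho(t)=|1-t|+\eta t\ \ge\ \eta .$$

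The steps are bounded on the state space, so Proposition 3.1 gives $\int\log\rho(\alpha)\,d\nu\to-\infty$ as $\eta\downarrow0$. We fix $\eta$ and $\tau\in(0,\frac14]$ such that

$$\int\log\rho(\alpha)\,d\nu<-\big(\tfrac12+\tau\big)\chi_\nu\quad\text{for every }\nu. \tag{5}$$

We then define the tolerance

$$\bar\epsilon=\frac{\eta^2}{\eta+\mu(1+\eta)}<1, \tag{6}$$

which depends only on $a$ and $c_1$.

**Example 3.1** Let $a=1$ and $c_1=0$. The step $2^{-j}$ is returned on $2^{-j-1}<z<2^{-j}$, costs $j+1$ trials, and multiplies $\ell$ by $2^{-j-1}$. Hence $\mathcal R(1,0)=\{\frac12\}$, as in [1]. Every branch maps onto the whole opposite side. Lebesgue measure is therefore the only $\nu$, the step $2^{-j}$ has probability $2^{-j-1}$, and $\chi_\nu=2\log2$. For $\eta=\frac5{16}$, we have

$$\int\log_2\rho(\alpha)\,d\nu\le\tfrac12\log_2\tfrac5{16}+\tfrac14\log_2\tfrac{21}{32}+\tfrac18\log_2\tfrac{53}{64}<-1,$$

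because $5^4\cdot21^2\cdot53<2^{24}$. So (5) holds for small $\tau$, and $\bar\epsilon=\frac{25}{248}>\frac1{10}$.

### 3.2 Regular Runs

Given $C\ge1$ and $\delta>0$, we attach to a model run the sequence

$$m_0=C\delta,\qquad m_{k+1}=\rho(\alpha_k)m_k+C\ell_k,$$

which will bound the smooth variables. Let $\Delta_k$ be the least change in $\hat v_k$ that would move $z$ out of its branch. We call the run *regular* if it has a rate in $\mathcal R(a,c_1)$ and

$$m_k\le\ell_k^{1/2+\tau},\qquad \Delta_k\ge\ell_k^{1+\tau}\qquad(k\ge0). \tag{7}$$

**Proposition 3.2** *Fix $C,M\ge1$. The points $\hat v_0\in[-\delta,\delta]$ whose runs are not regular have measure $o(\delta)$ as $\delta\downarrow0$, uniformly for $h_0\ge\delta/M$.*

*Proof* For $k\ge1$, the quantities $\bar\ell_k=\ell_k/\ell_0$ and $\bar\Delta_k=\Delta_k/\ell_0$ depend only on the state $\xi_1$. So does the sequence defined by $\bar m_1=1$ and $\bar m_{k+1}=\rho(\alpha_k)\bar m_k+\bar\ell_k$.

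By (B1), the logarithm of the distance to the nearest endpoint is integrable. Along almost every orbit its averages converge, so its $k$th value is $o(k)$. For almost every $\xi_1$ there is thus a $\nu$ with

$$\log\bar\ell_k=-\chi_\nu k+o(k),\qquad \log\bar\Delta_k\ge-\chi_\nu k-o(k),\qquad \sum_{j=1}^k\log\rho(\alpha_j)=\Lambda k+o(k),$$

where $\Lambda$ is the integral in (5). Solving the recursion gives $\log\bar m_k\le k\max\{\Lambda,-\chi_\nu\}+o(k)$. Hence the function

$$Q(\xi_1)=\sup_{k\ge1}\max\big\{\bar m_k\bar\ell_k^{-1/2-\tau},\ \bar\ell_k^{1+\tau}/\bar\Delta_k\big\}$$

is finite almost everywhere.

In the first iteration, $\alpha_0\le K$ and $\ell_0\le K\delta$, so $m_k\le K\delta\bar m_k$ for $k\ge1$. By (B1), the values of $\ell_0$ on the branches that occur sum to at most $K\delta$. On each branch, $\hat v_0\mapsto\xi_1$ has slope $\pm1/\ell_0$. We discard a null set, and also the points where

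$$|\hat v_0|<\delta^{9/8},\qquad\text{or}\qquad\Delta_0<\ell_0^{1+\tau},\qquad\text{or}\qquad Q(\xi_1)>\delta^{-\tau/2}.$$

Their measure is at most $2\delta^{9/8}+K\delta^{1+\tau}+K\delta\operatorname{meas}\{Q>\delta^{-\tau/2}\}=o(\delta)$.

At the remaining points, $m_k\le K\delta^{7/8}(\ell_k/\ell_0)^{1/2+\tau}$ for $k\ge0$, while $\ell_0^{1/2+\tau}\ge\delta^{27/32}$. Also $\Delta_k\ge\delta^{\tau/2}\ell_0^{-\tau}\ell_k^{1+\tau}$ for $k\ge1$. For small $\delta$, these inequalities give (7). □

## 4 BFGS near a Ridge

Let $f=\max\{f_+,f_-\}$, where $f_\pm\in C^3(\mathbb R^n)$ and $n\ge2$. We call $\bar x$ a *ridge minimizer* if it is the unique global minimizer of $f$ and

$$f_+(\bar x)=f_-(\bar x),\qquad\nabla f_\pm(\bar x)=\pm\theta_\pm e,$$

for some vector $e\ne0$ and numbers $\theta_\pm>0$ with sum one. The Lagrange multipliers of $f_+$ and $f_-$ are then $\theta_-$ and $\theta_+$. They determine a model $\phi$ and a tilt $a$.

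**Definition 4.1** A run on $f$ *shadows the model* if it is infinite, converges to $\bar x$, and has the following properties.

1. The sign of $f_+(x_k)-f_-(x_k)$ changes at every step.
2. Every line search makes the same trials as in a fixed model run, which starts on the same side and has a rate in $\mathcal R(a,c_1)$. The ratio $(f(x_k)-f(\bar x))/\phi(\hat v_k)$ has a finite positive limit, so the two runs have the same rate.
3. $|x_k-\bar x|^2=o(f(x_k)-f(\bar x))$.
4. The matrices $H_k$ converge, and the null space of their limit $H_\infty$ is spanned by $e$.

Property 3 excludes parabolic approach to $\bar x$. The steps $\alpha_k$ determine the model run up to scale, since $\hat v_0=\sum\sigma_k\ell_k$. The initial data whose runs shadow the model therefore form a Borel set.

We first work in coordinates $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$ in which $\bar x=0$ and $e=(0,1)$, and we assume $f(0)=0$. Superscripts $u$ and $v$ denote components, and

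$$D_\pm=\nabla^2_{uu}f_\pm(0),\qquad H_k=\begin{bmatrix}A_k&b_k\\ b_k^T&h_k\end{bmatrix}.$$

**Proposition 4.1** *Let $0$ be a ridge minimizer, let $0\le c_1<\bar c(a)$, and fix $\epsilon<\bar\epsilon$ and $M\ge1$. Suppose that $u_0$ and $H_0$ satisfy*

$$|u_0|\le\delta,\qquad|b_0|\le\delta,\qquad\delta/M\le h_0\le M,\qquad|A_0D_\pm-I|\le\epsilon.$$

*Then, for all $v_0\in[-\delta,\delta]$ outside a set of measure $o(\delta)$, the run shadows the model and $|\lim A_k-A_0|\le K\delta^{2\tau}$. Both estimates are uniform in $u_0$ and $H_0$ as $\delta\downarrow0$.*

*Proof* We prescribe the decisions of a regular model run and solve for $v_0$. We then show that this correspondence loses almost no measure. Constants in the estimates below are independent of $k$, $\delta$, $C$ and the run. We choose $C$ in Step 1, and take $\delta$ small throughout.

*Step 1: the forced iteration.* Fix a regular model run with $|\hat v_0|\le\delta$ and $\ell_{-1}=h_0$. Then $\ell_0\le K\delta$, $\alpha_k\le K$ and $\ell_k\le K\ell_{k-1}$ for all $k\ge0$. Apply the BFGS formulas with the prescribed steps $\alpha_k$ and gradients $g_k=\nabla f_{\sigma_k}(x_k)$. Regard all resulting quantities as functions of $v_0$, and put $\gamma_k=h_k/\ell_{k-1}$.

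Let $R=2/(1-\lambda)$. We construct nested compact intervals $I_k$ that $v_k$ maps onto $[-R\ell_k,R\ell_k]$. For functions on $I_k$, define

$$\|F\|_k=\sup_{I_k}|F|+\ell_k\operatorname{Lip}_{I_k}F.$$

This norm is submultiplicative, so reciprocals can be estimated by geometric series. It dominates $\|\cdot\|_{k+1}$. We prove by induction that

$$\|u_k\|_k\le m_k,\qquad\|b_k\|_k\le\omega m_k, \tag{8}$$

$$\|A_kD_\pm-I\|_k\le\bar\epsilon,\qquad\|\gamma_k-1\|_k\le\tfrac12,\qquad\operatorname{Lip}_{I_k}(v_k-v_0)\le\tfrac12. \tag{9}$$

Here $\omega=\bar\epsilon(1+\eta)/\eta$, so that (6) gives

$$\bar\epsilon+\mu\omega=\eta,\qquad \bar\epsilon(1+\rho(t))\le\omega\rho(t). \tag{10}$$

For $k=0$, take $I_0=[-R\ell_0,R\ell_0]$ and $C\ge\max\{1,1/\omega\}$.

For the induction step, drop the index $k$ and mark the next iterate by a superscript $+$. Put $\kappa=\ell^{1/2+\tau}$ and $\zeta=\ell^{2\tau}$, so that $\kappa^2=\ell\zeta$ and $\ell\le\kappa\le\zeta$. In this step, $O(\cdot)$ refers to $\|\cdot\|_k$. By (7)–(9), $u$ and $b$ are $O(\kappa)$, and $v=O(\ell)$. Also $A=O(1)$, because $D_\pm$ are invertible.

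The remainder in the linear expansion of $\nabla f_\sigma$ is bounded by $K|x|^2$, and its derivative by $K|x|$. Therefore

$$g^u=D_\sigma u+O(\ell),\qquad g^v=\sigma\theta+O(\kappa). \tag{11}$$

It follows that

$$p^u=-AD_\sigma u-\sigma\theta b+O(\ell),\qquad p^v=-\sigma\theta\ell_{k-1}(\gamma+O(\zeta)),\qquad s^v=-\sigma\ell(\gamma+O(\zeta)). \tag{12}$$

In particular, $u^+=(1-\alpha)u+\alpha(I-AD_\sigma)u-\alpha\sigma\theta b+O(\ell)$, so (10) gives

$$\|u^+\|_k\le\rho(\alpha)m_k+K\ell. \tag{13}$$

Thus $u^+=O(\kappa)$ and $v^+=O(\ell)$, and the expansion (11) applies at $x^+$ on the opposite side. We obtain

$$y^u=D_{-\sigma}u^+-D_\sigma u+O(\ell),\qquad y^v=-\sigma+O(\kappa),\qquad p^Ty=\theta\ell_{k-1}(\gamma+O(\zeta))>0.$$

Moreover, $(Hy)^u=O(\kappa)$ and $y^THy=O(\ell_{k-1})$. Expanding (3), we find

$$A^+-A=-\frac{p^u((Hy)^u)^T+(Hy)^u(p^u)^T}{p^Ty}+\Big(\alpha+\frac{y^THy}{p^Ty}\Big)\frac{p^u(p^u)^T}{p^Ty}=O(\zeta). \tag{14}$$

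Summing over the iterations so far gives $\|A^+-A_0\|_k\le K\delta^{2\tau}$. Since $\epsilon<\bar\epsilon$, we deduce $\|A^+D_\pm-I\|_k\le\bar\epsilon$.

The secant condition reads

$$y^vb^+=(I-A^+D_{-\sigma})u^+-(I-A^+D_\sigma)u+O(\ell),\qquad y^vh^+=s^v-(b^+)^Ty^u.$$

With (10), (12) and (13), this yields

$$\|b^+\|_k\le\omega(\rho(\alpha)m_k+K\ell),\qquad\gamma^+=\gamma+O(\zeta). \tag{15}$$

Choose $C$ at least as large as the constants $K$ in (13) and (15). Then (8) holds at index $k+1$.

Summing the increments of $\gamma$ gives $\|\gamma_{k+1}-1\|_k\le K\delta^{2\tau}$ and

$$\operatorname{Lip}_{I_k}\gamma_{k+1}\le K\sum_{j\le k}\ell_j^{2\tau-1}\le K\ell_k^{2\tau-1}. \tag{16}$$

The same bound holds for $\gamma_k$, so (12) gives $\operatorname{Lip}_{I_k}s_k^v\le K\ell_k^{2\tau}$. Hence

$$\operatorname{Lip}_{I_k}(v_{k+1}-v_0)\le K\delta^{2\tau}. \tag{17}$$

Thus $v_{k+1}$ is increasing on $I_k$. Since $|s^v|\le2\ell_k$, its range contains $[-(R-2)\ell_k,(R-2)\ell_k]$, and hence $[-R\ell_{k+1},R\ell_{k+1}]$. Let $I_{k+1}$ be the preimage of the latter interval. This completes the induction.

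The intervals $I_k$ have length at most $4R\ell_k$, so they intersect in a single point $\Phi(\hat v_0)$. At this point $v_k\to0$, and thus $v_k=-\sum_{j\ge k}s_j^v$. Comparing with $\hat v_k=\sum_{j\ge k}\sigma_j\ell_j$, by means of (12) and (15), gives

$$|v_k-\gamma_k\hat v_k|\le K\ell_k^{1+2\tau}. \tag{18}$$

*Step 2: the forced iteration is a true run.* Fix $v_0=\Phi(\hat v_0)$; estimates are now pointwise. On bounded sets,

$$f(x)=\phi(v)+O(|x|^2),\qquad f_+(x)-f_-(x)=v+O(|x|^2). \tag{19}$$

By (4), (18) and (19), the point $x_k$ lies strictly on side $\sigma_k$.

Consider a trial $t$ of the model at iteration $k$, and put $L=t\theta\ell_{k-1}$. By (B1), $t\le K$ and $\ell/K\le L\le K$. The trial point $x'=x_k+tp_k$ has components

$$u'=O(\kappa),\qquad v'=\gamma(\hat v_k-\sigma L)+O(\zeta L),$$

and $tg^Tp=-\theta\gamma L+O(\zeta L)$. Consequently,

$$f(x')-f(x_k)-c_1tg^Tp=\gamma E+O(L\zeta+L^2), \tag{20}$$

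where $E=\max\{-\beta L,\,(1-\beta)L-|\hat v_k|\}$ is the corresponding quantity for the model.

Suppose first that $L\ge2N\ell$. Then $E\ge L/(2N)$, so the trial is long for the model. By (20), it is also long for $f$ if $L$ is below a small constant $L_0$. If $L\ge L_0$, then $x'$ lies in a fixed compact set not containing the unique minimizer. In that case $f(x')>f(x_k)$ for small $\delta$, and the trial is again long.

Suppose next that $L<2N\ell$. The errors in (19) and (20) are then $O(\ell^{1+2\tau})$. On the other hand, (B2), (7) and the bound $L\ge\ell/K$ show that $|E|$ and $|\hat v_k-\sigma L|$ are at least $\ell^{1+\tau}$. So the Armijo tests agree, and $x'$ lies strictly on the same side $\sigma'$ as the model's trial point. Finally,

$$\nabla f(x')^Tp=\sigma'\theta_{\sigma'}p^v(1+O(\zeta)),\qquad g^Tp=\sigma\theta p^v(1+O(\zeta))<0.$$

The Wolfe condition therefore holds exactly when $\sigma'=-\sigma$, as in the model.

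Thus the true run from $v_0=\Phi(\hat v_0)$ makes the prescribed trials. By (18) and (19), $f(x_k)=\gamma_k\phi(\hat v_k)(1+O(\ell_k^{2\tau}))$. The sequences $\gamma_k$ and $A_k$ converge by (14) and (15), and their limits are positive and invertible, respectively, by (9). Also $b_k\to0$, $h_k\to0$ and $|x_k|^2\le K\ell_k^{1+2\tau}$. Hence the run shadows the model, and $|\lim A_k-A_0|\le K\delta^{2\tau}$.

*Step 3: measure.* Take two distinct regular starting points $\hat v_0,\hat v_0'$ of the same sign, with images $\Phi,\Phi'$. Let $k$ be the first index at which their steps differ. Their $k$th states lie in different branches, so the number $G=\hat v_0-\hat v_0'=\hat v_k-\hat v_k'$ satisfies

$$|G|\ge\ell_k^{1+\tau}+(\ell_k')^{1+\tau}.$$

If $k\ge1$, the two constructions share the interval $I_{k-1}$ and the functions $v_k,\gamma_k$ on it. If $k=0$, these functions are the identity and the constant one. In either case, (18) gives

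$$v_k(\Phi)-v_k(\Phi')=\gamma_k(\Phi)G+\big(\gamma_k(\Phi)-\gamma_k(\Phi')\big)\hat v_k'+O(\delta^\tau|G|).$$

The middle term vanishes if $k=0$. Otherwise $|\hat v_k'|\le\ell_{k-1}$, so by (16) it is $O(\delta^{2\tau}|\Phi-\Phi'|)$. Using (17) and $\gamma_k=1+O(\delta^{2\tau})$, we conclude that

$$|\hat v_0-\hat v_0'|\le(1+K\delta^\tau)\,|\Phi-\Phi'|.$$

On each side of zero, the map $\Phi$ therefore has a Lipschitz inverse, and reduces outer measure by at most the factor $1+K\delta^\tau$. By (18), it preserves signs and moves points by $O(\delta^{1+2\tau})$. Proposition 3.2 now shows that its image meets $[-\delta,\delta]$ in a set of outer measure $2\delta-o(\delta)$. By Step 2, the Borel set of points $v_0$ with the asserted properties contains this image. □

**Theorem 4.1** *Let $\bar x$ be a ridge minimizer of $f$ with tilt $a$, and let $0\le c_1<\bar c(a)$. Suppose, for some $\epsilon<\bar\epsilon$, that*

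$$\big|d^T\big(\nabla^2f_\pm(\bar x)-H_0^{-1}\big)d\big|\le\epsilon\,d^TH_0^{-1}d\qquad\text{whenever }e^Td=0. \tag{21}$$

*Then $\bar x$ is a density point of the set of starting points whose runs shadow the model. This remains true if we also require $H_\infty$ to lie in any given neighborhood of*

$$H_0-\frac{H_0ee^TH_0}{e^TH_0e}. \tag{22}$$

*Proof* Let the columns of $P$ be a basis of $e^\perp$ that is orthonormal for $H_0^{-1}$, and write

$$x=\bar x+Pu+v\,\frac{H_0e}{e^TH_0e}.$$

In these coordinates, $A_0=I$, $b_0=0$ and $h_0=e^TH_0e$. Condition (21) says that $|D_\pm-I|\le\epsilon$, and the matrix (22) becomes $\operatorname{diag}(I,0)$. Apply Proposition 4.1 to each $u_0$ with $|u_0|\le\delta$, and use Fubini's theorem. □

On these runs, then, the method learns the normal to the ridge exactly, but almost nothing about the curvature along it. Example 3.1 makes the balanced case explicit.

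**Corollary 4.1** *Suppose that $\bar x$ is a ridge minimizer with equal multipliers, that $c_1=0$, and that (21) holds with $\epsilon=\frac1{10}$. Then $\bar x$ is a density point of the set of starting points from which BFGS crosses the ridge at every step and converges with rate exactly $\frac12$.*

## 5 The Parametrized Example

### 5.1 An Arbitrary Initial Matrix

For the function (1), a run that starts near the ridge can acquire the correct curvature by itself. Condition (23) below holds for all small $\bar u$. When $H_0=I$, it reads $|\bar u|<\sqrt a/2$.

**Proposition 5.1** *Consider the function (1), with $a\ge1$ and $0\le c_1<\bar c(a)$. Let $H_0$ be any positive definite matrix, and let $\bar u\ne0$ satisfy*

$$[2\bar u\ \ 1]\,H_0\,[2\bar u\ \ {-a}]^T<0. \tag{23}$$

*Then $(\bar u,0)$ is a density point of the set of starting points whose runs shadow the model after at most three initial iterations.*

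*Proof* Rescale the variables so that $f=\frac12u^2+\phi(v)$. Condition (23) becomes $\bar g_+^TH_0\bar g_-<0$, where $\bar g_\pm=(\bar u,\pm\theta_\pm)$. Fix $\vartheta\in(0,1)$, on which constants may depend, and suppose that

$$|u_0-\bar u|\le\delta,\qquad\vartheta\delta\le|v_0|\le\delta.$$

For each $u_0$, we ignore the countably many $v_0$ for which a trial lands on the ridge.

Let $\sigma=\operatorname{sign}v_0$ and $\bar p=-H_0\bar g_\sigma$. Then $p_0=\bar p+O(\delta)$ and $\bar g_\sigma^T\bar p<0<\bar g_{-\sigma}^T\bar p$. The search ray thus meets the ridge at a step $z\asymp\delta$, where its slope jumps from negative to positive, with both values bounded away from zero. Exactly the trials below $z$ are short. Those in $(z,(1+1/K)z)$ are acceptable, and those above $Kz$ are long. As in (B1), it follows that $\alpha_0\asymp\delta$, with boundedly many possible values.

We have $y_0=(O(\delta),-\sigma)$, and the first row of $V_0$ is $(1,-\bar p^u/\bar p^v)+O(\delta)$. Formula (3) and the secant condition give

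$$A_1=\bar A+O(\delta),\qquad b_1=O(\delta),\qquad h_1\asymp\delta,$$

for a constant $\bar A>0$ depending on $\sigma$.

Next, $p_1=(-\bar A\bar u,0)+O(\delta)$. For bounded $t$, the values and slopes along this ray are within $O(\delta)$ of those of $\frac12\bar u^2(1-t\bar A)^2$. So a fixed interval of steps is acceptable. By convexity, no smaller trial is long and no larger trial is short. Hence $\alpha_1$ lies in a fixed finite set, and

$$u_2=(1-\alpha_1\bar A)\bar u+O(\delta),\qquad v_2=O(\delta).$$

Now $s_1=(s,O(\delta))$ and $y_1=(s,O(1))$, with $|s|\asymp1$. The rows of $V_1$ are therefore $(O(\delta),O(1))$ and $(O(\delta),1+O(\delta))$, and (3) gives

$$A_2=1+O(\delta),\qquad b_2=O(\delta),\qquad h_2=h_1+O(\delta^2). \tag{24}$$

If $\alpha_1\bar A=1$, then $x_2=O(\delta)$, and we set $j=2$. Otherwise $|u_2|\asymp1$ and $p_2=(-u_2,0)+O(\delta)$, so the unit step is accepted because $c_1<\frac12$. Then $x_3=O(\delta)$, the calculation leading to (24) applies again, and we set $j=3$.

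In both cases $(x_j,H_j)$ satisfies the hypotheses of Proposition 4.1, with $K\delta$ in place of $\delta$. For fixed $u_0$, the data $(u_j,H_j,v_j-v_0)$ depend only on the steps taken and the sides visited, so they have boundedly many values. The exceptional $v_0$ thus have measure $o(\delta)$, uniformly in $u_0$. Since $\vartheta$ was arbitrary, the result follows. □

### 5.2 Dependence on the Tilt

For every $H_0$, we now have a set of starting points of positive area on which the rate for (1) lies in $\mathcal R(a,c_1)$. We compare these rates with the fit (2), taking $c_1=0$ as in [2].

**Proposition 5.2** *As $m\to\infty$, the following hold uniformly for $r\in\mathcal R(a,0)$.*

1. *If $a=2^m-1$, then $-\log_2r\sim1/m$.*
2. *If $a=2^m$, then $-\log_2r\sim2/m$.*
3. *If $a$ is the positive root of $a^3=2^ma^2+a+1$, so that $2^m<a<2^m+2^{1-m}$, then $-\log_2r\asymp1/(m2^m)$.*

*Proof* Every steep state maps to a gentle state with $N-2<z<N-1$. Put $w=N-z\in(1,2)$. If the gentle step is $\alpha$, then the next value of $z$ is $X/N$, where

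$$X=\frac{N^2}{a}\cdot\frac{\alpha-z}{\alpha}<1+\frac1a.$$

The steep search then returns $2^{-j}$ after $j+1$ trials, where $j\ge0$ is least with $2^jX\ge1$. Thus $S^2$ acts by $w\mapsto2^jX$. Since $N-2<\alpha<N$, the binary logarithm of its slope is

$$j+\log_2\frac{N^2}{a\alpha},\qquad\text{where}\quad\log_2\frac{N^2}{a\alpha}\asymp\frac1N. \tag{25}$$

Let $\psi$ be the normalized density of the gentle part of $\nu$, in the variable $w$. Then $-\log_2r$ is the $\psi$-mean of (25), divided by the mean number of trials in a pair of iterations.

*Parts 1 and 2.* Here $N$ is a large integer. By (B3), $\alpha=N-1$ for $w<2-1/N$, and $\alpha=N-\frac32$ for $w>2-1/N$. In the first case $X=(N/a)^2(w-1)$, so each interval

$$J_j=1+(a/N)^2\,(2^{-j},2^{1-j}),\qquad j\ge1,$$

maps onto $(1,2)$ with slope greater than $2^j$. Two branches remain, both in $(2-2/N,2)$. On the first, $1<X<N/a$. On the second,

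$$1<\frac{N(N-2)}{(N-1)(N-\frac32)}<2X<\frac{N^2}{(N-1)(N-\frac32)}.$$

Both therefore map into $(1,1+3/N)$.

By invariance, $\psi=\psi_1+\psi_2$, where $\psi_1$ is the density transported by the branches $J_j$, and $\psi_2$ that transported by the other two. The function $\psi_2$ vanishes outside $(1,1+3/N)$, so $\psi=\psi_1$ on those two branches. Since $\sup\psi_1\le1+\operatorname{Var}\psi_1$, we obtain

$$\sup\psi_2+\operatorname{Var}\psi_2\le K(1+\operatorname{Var}\psi_1).$$

The interval $J_j$ meets $(1,1+3/N)$ only if $2^{-j}\le K/N$. Hence

$$\operatorname{Var}\psi_1\le\sum_{j\ge1}2^{-j}\operatorname{Var}_{J_j}\psi\le\tfrac12\operatorname{Var}\psi_1+\frac KN\operatorname{Var}\psi_2.$$

It follows that $\operatorname{Var}\psi_1=O(1/N)$. Thus $\psi$ is uniformly bounded, and equals $1+O(1/N)$ outside $(1,1+3/N)$. The means of $j$ and of (25) consequently tend to $\sum j2^{-j}=2$.

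Finding the step $N-1$ takes $2m$ trials when $N-1=2^m-1$, and $m+1$ trials when $N-1=2^m$. The step $N-\frac32$ costs $O(m)$ trials and has probability $O(1/N)$. The steep search has bounded mean cost. Parts 1 and 2 follow.

*Part 3.* Put $i=2^m+1$, so that $N=i+a^{-1}+a^{-2}$. The Armijo endpoint of the trial $i$ is at

$$w^*=N-\mu i=1+1/a.$$

On $(1,w^*)$, property (B3) gives $\alpha=i$, and so

$$X=w^*-c(w^*-w),\qquad c=\frac{N^2}{ai}=1+a^{-1}+O(a^{-2}).$$

With $\delta=(c-1)/a=a^{-2}+O(a^{-3})$, this gives $w-\delta<X<w$. If $X>1$, then $j=0$ and the orbit remains in $(1,w^*)$. Otherwise $j=1$, and the orbit moves to $(2-2\delta,2)$.

On the latter interval $\alpha=i-1$, by (B3) and the inequality $\mu(i-1)<N-2$. Since $i/(i-1)=w^*+O(a^{-3})$, we find there, for large $m$,

$$X=\frac{i}{i-1}\big(1-\delta-c(2-w)\big)>w^*-4a^{-2}.$$

So $j=0$, and the orbit returns to $(w^*-4a^{-2},w^*)$. The set $W=(1,w^*)\cup(2-2\delta,2)$ is therefore forward invariant. Within it, each pair of iterations with $j=1$ is followed by at least $a/2$ pairs with $j=0$.

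Every unit step on the steep side leads into $(1,w^*)$. By Proposition 3.1, the set $W$ has positive mass, and by ergodicity it carries $\psi$. The mean of (25) is thus of order $1/a$, while each pair of iterations uses of order $m$ trials. Part 3 follows. □

In particular, no monotone function of $a$ approximates $-\log r$ within constant factors. The tolerance $\bar\epsilon$ and the relevant neighborhoods may be very small when $a$ is large. We therefore do not claim that these rates describe the finite runs from random starting points reported in [2].

## 6 Conclusions

Near a minimizer on a gently curved ridge, with a good initial matrix and a small Armijo parameter, most BFGS runs reproduce the decisions of a one-variable run. In this regime, the crossing of the ridge at every step is a theorem, and the possible rates depend only on the multipliers and the line search. For $u^2+|v|$ with zero Armijo parameter, the fitted rate 1/2 is exact on a set of starting points of positive area, for every initial matrix, although these runs follow no parabola. It remains open whether almost every run on that function eventually shadows the model, and what takes the model's place on a strongly curved ridge.
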